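\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{e}}
\newcommand{\sgn}{\mathrm{sgn}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Finite Time Stability for Systems With Small Delays Under Aperiodically Intermittent and Quantized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief gives a short, self-contained proof of a theorem of Liu and Ma on finite time stability (FnTSta) under aperiodically intermittent control (AIC) and quantized control (QC). As in their theorem, the intermittent windows have bounded length, the delay bound is less than the infimum of the control time spans, and the linear gain exceeds an explicit threshold. Their two-phases-method is replaced by one comparison with a truncated exponential. Together with Gronwall's inequality, it shows that each window lowers the norm of the history by a fixed amount until that norm is zero. Three of the five original conditions become unnecessary: the gain of the sign term may be any positive number. Under the same assumptions on the delays and windows, their adaptive controller is shown to give FnTSta for all positive adaptation parameters. Both results carry over to finite time synchronization (FnTSyn) of neural networks with Lipschitz activations.
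\end{abstract}

\section{Introduction}
Finite time stability (FnTSta) asks that an equilibrium be Lyapunov stable and that trajectories reach it exactly after a finite time \cite{BB}. With time delay, reaching the origin once is not enough, because a nonzero history may drive the state away again. Conditions for FnTSta of delayed systems are discussed in \cite{Efimov,LiHe}.

{\bf Temporal control}: aperiodically intermittent control (AIC). Here the input is switched off during rest spans of varying length. Exponential stability (ExSta) of delayed systems under AIC was obtained by Liu and Chen \cite{LiuChen}. Finite time synchronization (FnTSyn) of delayed networks under AIC was studied in \cite{Jing}.

{\bf Spatial control}: quantized control (QC). Here the controller sees only a rounded value of the state. QC and adaptive AIC were combined in \cite{Wu}, where the analysis uses Lyapunov--Krasovskii functionals.

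The closest work is that of Liu and Ma \cite{LM}. They considered a delay-free controller under AIC and QC, allowed non-differentiable delays shorter than the control spans, and obtained FnTSta by the two-phases-method (2PM) of \cite{WangChen,Liu}. Their first phase quotes a lemma on ExSta under AIC to bring the error below $1$. Their second phase uses two auxiliary rates, two Lyapunov functions and two maximum-value functions to bring it to $0$. We are not aware of another proof of their theorem. {\bf The aim of this brief is to prove it with one estimate that is valid for errors of every size.}

The idea is to absorb the sign term into the linear term by adding a constant $c$ to the norm of the error. The shifted norm decays exponentially for as long as it exceeds $c$, and it equals $c$ exactly when the error vanishes. The ingredients are classical: this shift is the usual way to integrate $\dot V\le-aV-b$, and comparison with an exponential is Halanay's argument \cite{Halanay} (see \cite{GH} for inhomogeneous versions). Estimating one window at a time follows \cite{LiuChen,LM}. What we add is a comparison function, cut off at level $c$, which handles both phases at once.

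Under the assumptions of \cite{LM} on the quantizer, the windows and the delays, the contributions are as follows.

{\bf (1) A short proof of \cite[Theorem 1]{LM}.} It consists of Lemma \ref{cmp} and the proof of Theorem \ref{main} below. The only stability estimate it quotes is Gronwall's inequality.

{\bf (2) Fewer conditions.} Only the two conditions on the linear gain are kept. Any positive sign gain is allowed, and the settling time has an explicit bound.

{\bf (3) A proof of the adaptive result \cite[Theorem 2]{LM}.} No lower bound on the positive adaptation parameters is needed.

Section \ref{pre} fixes the setting and proves the comparison lemma. Section \ref{theory} treats constant and adaptive gains, Section \ref{app} treats neural networks (NNs), Section \ref{num} evaluates the criteria on an example, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
The model is that of \cite{LM}. We write $[x]_+=\max\{x,0\}$, and ``a.e.'' means almost everywhere.

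\begin{definition}[QC]
The quantizer $q$ is an odd function with $q(x)=\pi_j$ for $\pi_j/(1+\gamma_j)<x\le\pi_j/(1-\gamma_j)$, where these intervals, $j\in\mathbb Z$, partition $(0,\infty)$.
\end{definition}

\begin{assumption}\label{aq}
$\sup_j\gamma_j\le\overline\gamma<1$.
\end{assumption}

The estimates below use only the consequence
\begin{align}\label{sector}
\sgn(q(x))=\sgn(x),\qquad |q(x)|\ge(1-\overline\gamma)|x|.
\end{align}

\begin{definition}[AIC]
Let $0=t_0<t_1\le t_2<t_3\le\cdots$. The $k$-th window consists of the control time span (CTS) $[t_{2k},t_{2k+1}]$ and the rest time span (RTS) $(t_{2k+1},t_{2k+2})$.
\end{definition}

\begin{assumption}\label{at}
Every CTS has length at least $\underline\theta$, every window has length at most $\overline\theta<\infty$, and all delays take values in $[0,\tau]$, where $\tau<\underline\theta$.
\end{assumption}

For a continuous function $v\ge0$, put
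\begin{align}\label{M}
M(t)=\max_{t-\tau\le s\le t}v(s).
\end{align}

\begin{lemma}\label{cmp}
Let $\sigma,\alpha_2>0$, $c\ge0$ and $\kappa=\sigma+\alpha_2\E^{\sigma\tau}$. Let $v\ge0$ be continuous on $[a-\tau,b]$ and absolutely continuous on $[a,b]$. Suppose that
\begin{align}\label{hal}
\dot v(t)\le-\kappa\,(v(t)+c)+\alpha_2M(t)
\end{align}
for almost every $t\in[a,b]$ with $v(t)>0$. Then, on $[a,b]$,
\begin{align}\label{bar}
v(t)\le\big[(M(a)+c)\,\E^{-\sigma(t-a)}-c\big]_+ .
\end{align}
\end{lemma}

\begin{proof}
On $[a-\tau,b]$ define
\begin{align*}
z(t)=\max\{c,\ (M(a)+c)\,\E^{-\sigma(t-a)}\},\qquad y=v+c-z .
\end{align*}
We must show that $y\le0$. This is clear on $[a-\tau,a]$. Suppose that $y$ has a maximum $D>0$, attained at $t^*\in(a,b]$.

We have $\dot z\ge-\sigma z$ a.e., and $z(s)\le\E^{\sigma\tau}z(t)$ for $s\in[t-\tau,t]$. Since $v\le z+D$, it follows that $M\le\E^{\sigma\tau}z+D$ on $[a,b]$. Where $y>0$ we have $v>z-c\ge0$, so there (\ref{hal}) gives, a.e.,
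\begin{align*}
\dot y\le-\kappa(y+z)+\alpha_2(\E^{\sigma\tau}z+D)+\sigma z=-\kappa y+\alpha_2D .
\end{align*}
As $\kappa>\alpha_2$ and $y(t^*)=D$, the right side is negative near $t^*$. Hence $y$ is strictly decreasing on an interval ending at $t^*$, which contradicts the maximality of $y(t^*)$.
\end{proof}

\section{FnTSta under AIC and QC using one comparison}\label{theory}
Consider, for $i=1,\dots,n$, the system
\begin{align}\label{sys}
\dot e_i(t)=\alpha_1e_i(t)+\alpha_2e_i(t-\tau_i(t))+u_i(t)
\end{align}
with $\alpha_1,\alpha_2>0$, continuous initial data on $[-\tau,0]$, and
\begin{align}\label{ctl}
u_i=\begin{cases}
-\sgn(q(e_i))\big(\alpha_3|q(e_i)|+\alpha_4\big)&\text{on each CTS},\\
0&\text{on each RTS}.
\end{cases}
\end{align}
Solutions are understood in the sense of Filippov \cite{Fil}. They are locally absolutely continuous for $t\ge0$ and satisfy (\ref{sys}) a.e., where at a jump the feedback may take any value between its one-sided limits. For $x\ne0$, (\ref{sector}) also holds for these intermediate values. The results apply to every solution, so uniqueness is not needed.

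From now on $v(t)=\|e(t)\|_\infty$, $M$ is given by (\ref{M}), and
\begin{gather*}
M_k=M(t_{2k}),\qquad \beta=\alpha_1+\alpha_2,\\
h=\underline\theta-\tau>0,\qquad r=\overline\theta-\underline\theta\ge0 .
\end{gather*}

\begin{definition}
The origin is FnTSta if it is Lyapunov stable, i.e., $\sup_{t\ge0}M(t)\to0$ as $M_0\to0$ uniformly over solutions, and every solution is identically zero after a finite time.
\end{definition}

\subsection{FnTSta with bounded small delay}
\begin{theorem}\label{main}
Let Assumptions \ref{aq} and \ref{at} hold, and let $\alpha_4>0$ be arbitrary. Suppose that
\begin{align}
&\kappa:=(1-\overline\gamma)\alpha_3-\alpha_1>\alpha_2,\label{c1}\\
&\sigma(\underline\theta-\tau)\ge(\alpha_1+\alpha_2)(\overline\theta-\underline\theta),\label{c2}
\end{align}
where $\sigma$ is the positive root of $\sigma+\alpha_2\E^{\sigma\tau}=\kappa$. Then the origin of (\ref{sys}), (\ref{ctl}) is FnTSta. More precisely, let
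\begin{align*}
c=\alpha_4/\kappa,\qquad \delta=c\,\E^{\beta r}(1-\E^{-\sigma h})>0 .
\end{align*}
Then $M(t)\le\E^{\beta\overline\theta}M_0$ for all $t\ge0$, and $e(t)=0$ for all $t\ge\overline\theta\lceil M_0/\delta\rceil$.
\end{theorem}

\begin{proof}
At almost every $t$, both $v$ and $e$ are differentiable. If $v(t)=0$, then $\dot v(t)=0$, since $v\ge0$. If $v(t)=|e_i(t)|>0$, then $v-|e_i|$ has a minimum at $t$, so $\dot v=\sgn(e_i)\dot e_i$ there. By (\ref{sector}), a.e. where $v>0$,
\begin{align}\label{dv}
\dot v\le\alpha_1v+\alpha_2M-\begin{cases}
(1-\overline\gamma)\alpha_3v+\alpha_4&\text{on a CTS},\\
0&\text{on an RTS}.
\end{cases}
\end{align}
In particular, $\dot v\le\beta M$ a.e. Thus $M(t)\le M(s)+\beta\int_s^tM$ for $0\le s\le t$, and Gronwall's inequality gives
\begin{align}\label{grow}
M(t)\le\E^{\beta(t-s)}M(s).
\end{align}

On a CTS, (\ref{dv}) is exactly (\ref{hal}). Every point of $[t_{2k+1}-\tau,t_{2k+1}]$ lies at least $h$ after $t_{2k}$, so Lemma \ref{cmp} yields
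\begin{align*}
M(t_{2k+1})\le\big[(M_k+c)\,\E^{-\sigma h}-c\big]_+ .
\end{align*}
The following RTS has length at most $r$. Hence, by (\ref{grow}),
\begin{align}\label{rec}
M_{k+1}\le[\rho M_k-\delta]_+,\qquad \rho:=\E^{\beta r-\sigma h}.
\end{align}

Condition (\ref{c2}) says that $\rho\le1$, so $M_k\le[M_0-k\delta]_+$. By (\ref{grow}), on the $k$-th window
\begin{align*}
M(t)\le\E^{\beta\overline\theta}\,[M_0-k\delta]_+ .
\end{align*}
Since $t_{2k}\le k\overline\theta$, both assertions follow.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 1]{LM}, where $\tau$ and $\sigma$ are written $\tau^\bullet$ and $\sigma^\bullet$. That theorem assumes (\ref{c1}), the strict form of (\ref{c2}), and the existence of $\varpi_1,\varpi_2>0$ with
\begin{gather*}
\alpha_4>\alpha_2+\varpi_1,\qquad \varpi_2>\alpha_1+\alpha_2,\\
(\varpi_1+\varpi_2)\tau-\varpi_1\underline\theta+\varpi_2(\overline\theta-\underline\theta)<0 .
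\end{gather*}
These three conditions amount to $\alpha_4>\alpha_2+\beta(\tau+r)/h$. Here $\alpha_4>0$ is enough.
\end{remark}

\begin{remark}\label{log}
If (\ref{c2}) is strict, the settling time grows at most logarithmically in $M_0$. Put $p=\delta/(1-\rho)$. As long as $M_k>0$, (\ref{rec}) gives $M_k+p\le\rho^k(M_0+p)$. Therefore $e(t)=0$ for
\begin{align}\label{T}
t\ge\overline\theta\left\lceil\frac{\ln(1+M_0/p)}{\sigma h-\beta r}\right\rceil .
\end{align}
Also, the derivation of (\ref{rec}) is valid for $\alpha_4=0$. It then gives $M_k\le\rho^kM_0$, which is the ExSta that \cite{LM} obtains from its quoted lemma.
\end{remark}

\subsection{Adaptive FnTSta with bounded small delay}
Now let the gains in (\ref{ctl}) start from $\alpha_3(0),\alpha_4(0)\ge0$ and obey, on each CTS, the rules of \cite{LM}:
\begin{align}
\dot\alpha_3(t)&=\begin{cases}
\mu_1\E^{\eta t}\|q(e(t))\|_\infty,&M(t)>1,\\
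\mu_2\|q(e(t))\|_\infty,&M(t)\le1,
\end{cases}\label{r3}\\
\dot\alpha_4(t)&=\begin{cases}
\mu_3,&0<M(t)\le1,\\
0,&\text{otherwise}.
\end{cases}\label{r4}
\end{align}
(We read the supremum in the switching conditions of \cite{LM} as $M(t)$, in agreement with \cite{Liu}.) Each CTS starts with the gains that ended the previous one. The input is zero in between, so we may regard the gains as constant on each RTS. They are then nondecreasing.

\begin{theorem}\label{ada}
Let Assumptions \ref{aq} and \ref{at} hold. For any $\mu_1,\mu_2,\mu_3>0$ and $\eta\ge0$, the origin $e=0$ of (\ref{sys}), (\ref{ctl}) with the rules (\ref{r3}), (\ref{r4}) is FnTSta.
\end{theorem}

\begin{proof}
The gains are nonnegative, so (\ref{dv}), $\dot v\le\beta M$ and (\ref{grow}) remain valid. Put $C=\E^{\beta\overline\theta}$.

{\bf Step 1}: $M_k\to0$.

Case 1: $\alpha_3(t)$ is unbounded. Fix $\sigma>\beta r/h$ and put $\kappa=\sigma+\alpha_2\E^{\sigma\tau}$. On all sufficiently late CTSs, (\ref{hal}) holds with $c=0$. As in (\ref{rec}), $M_{k+1}\le\rho M_k$ for large $k$, with $\rho<1$.

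Case 2: $\alpha_3(t)$ is bounded. On each CTS we have $\dot\alpha_3\ge\min\{\mu_1,\mu_2\}(1-\overline\gamma)v$, so
\begin{align*}
J_k:=\int_{t_{2k}}^{t_{2k+1}}v(s)\,ds\to0 .
\end{align*}
We use an averaging argument of Barbalat type. Fix $\ell\in(0,h]$ with $\beta C^2\ell\le1/2$, and let $t\in[t_{2k+1}-\tau,t_{2k+1}]$. The interval $[t-\ell,t]$ lies in the $k$-th CTS, where $\dot v\le\beta CM_k$. Hence $v(t)\le v(s)+\beta C\ell M_k$ for $s\in[t-\ell,t]$. Averaging over $s$ gives $M(t_{2k+1})\le J_k/\ell+\beta C\ell M_k$. By (\ref{grow}),
\begin{align*}
M_{k+1}\le\tfrac12M_k+CJ_k/\ell ,
\end{align*}
and so $M_k\to0$.

{\bf Step 2}: a small history vanishes within two windows. (This is a local version of the second phase of 2PM.) Fix $\varepsilon\in(0,1)$ with $(\beta+1/h)\varepsilon\le\mu_3\underline\theta$. We claim that
\begin{align}\label{small}
C^2M_k\le\varepsilon\quad\Longrightarrow\quad M(t_{2k+3})=0 .
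\end{align}
By (\ref{grow}), $M\le\varepsilon$ on $[t_{2k},t_{2k+3}]$. If $M$ vanishes somewhere on the $k$-th CTS, it stays zero by (\ref{grow}). Otherwise (\ref{r4}) gives $\alpha_4(t_{2k+1})\ge\mu_3\underline\theta$. On the next CTS, (\ref{dv}) then yields
\begin{align*}
\dot v\le\beta\varepsilon-\mu_3\underline\theta\le-\varepsilon/h\quad\text{a.e. where }v>0 .
\end{align*}
So $v$ reaches zero within time $h$ and remains zero until $t_{2k+3}$. This CTS has length at least $h+\tau$, which proves (\ref{small}).

Step 1, (\ref{small}) and (\ref{grow}) show that every solution is eventually zero. If $C^2M_0\le\varepsilon$, then (\ref{small}) with $k=0$ and (\ref{grow}) give $M(t)\le C^2M_0$ for all $t\ge0$. This is Lyapunov stability.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{LM}, $\eta$ must exceed a threshold depending on the system, and the proof also restricts $\mu_2$ and $\mu_3$. Theorem \ref{ada} needs neither restriction.
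\end{remark}

\section{Finite time synchronization of neural networks with delays}\label{app}
Let the master NN be
\begin{align}\label{nn}
\dot x_i(t)={}&-d_ix_i(t)+\sum_{j=1}^na_{ij}f_j(x_j(t))\nonumber\\
&+\sum_{j=1}^nb_{ij}g_j(x_j(t-\tau_{ij}(t)))+I_i ,
\end{align}
where $f_j$ and $g_j$ have Lipschitz constants $L_f$ and $L_g$. The slave state $y$ obeys the same equations with $u_i$ added, and $e=y-x$. FnTSyn means that $e$ is identically zero after a finite time. Choose positive numbers
\begin{align*}
\alpha_1\ge\max_i\Big(L_f\sum_j|a_{ij}|-d_i\Big),\quad
\alpha_2\ge L_g\max_i\sum_j|b_{ij}| .
\end{align*}

\begin{theorem}\label{nnthm}
Let Assumptions \ref{aq} and \ref{at} hold. The controller (\ref{ctl}) achieves FnTSyn in each of the following cases:
\begin{enumerate}
\item the gains are constant, $\alpha_4>0$, and (\ref{c1}), (\ref{c2}) hold;
\item the gains are nonnegative initially and follow (\ref{r3}), (\ref{r4}), with $\mu_1,\mu_2,\mu_3>0$ and $\eta\ge0$.
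\end{enumerate}
In the first case, the bounds of Theorem \ref{main} and Remark \ref{log} apply.
\end{theorem}

\begin{proof}
If $|e_i|=v>0$, the Lipschitz bounds give, a.e.,
\begin{align*}
\sgn(e_i)\dot e_i\le\alpha_1v+\alpha_2M+\sgn(e_i)u_i .
\end{align*}
So (\ref{dv}) holds. The proofs of Theorems \ref{main} and \ref{ada} use the system only through (\ref{dv}).
\end{proof}

\section{Numerical example}\label{num}
We evaluate the criteria for the three-neuron network in \cite[Section V]{LM}. Its data are $\alpha_1=7.7$, $\alpha_2=0.06$, $\overline\gamma=5/19$, $\tau=0.5$, $\underline\theta=0.7$, $\overline\theta=1.1$ and $M_0=1.55$. The criterion of \cite{LM} requires $\alpha_3$ above approximately $222.46$, and $\alpha_4>34.98$. Theorem \ref{nnthm} has the same threshold for $\alpha_3$ and accepts every $\alpha_4>0$.

For instance, take $\sigma=16$, which corresponds to $\alpha_3\approx274.9$, and take $\alpha_4=0.08$. Then $\rho=\E^{-0.096}$ and $\delta\approx8.78\times10^{-3}$, and (\ref{T}) guarantees FnTSyn by $t=33$.

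The adaptive simulation in \cite{LM} uses $\eta=0.2$ and $\mu_1=\mu_2=\mu_3=0.01$, whereas the threshold for $\eta$ stated there is about $156.2$. Theorem \ref{nnthm} covers the simulated values. The constant-gain simulation there uses $\alpha_3=0.04$, which is outside both criteria.

\section{Conclusion}\label{con}
For bounded windows and a delay bound below the infimum of the CTS lengths, the FnTSta theorem of Liu and Ma follows from one comparison and Gronwall's inequality. The resulting recursion $M_{k+1}\le[\rho M_k-\delta]_+$ separates the roles of the two gains. A sufficiently large linear gain makes $\rho\le1$, and any positive sign gain makes $\delta>0$. The same estimates, with an averaging argument, give the adaptive result. Delays that exceed the control spans are not treated here.

\end{document}
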